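# The cost of the coarsest query-preserving quotient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merging claims makes a rule system smaller but may change its answers. Alglave and Cousot showed that a finite rule system has a unique coarsest permitted quotient that answers designated queries exactly on every set of facts. Unless the rules are unary, their construction examines all $2^n$ sets of its $n$ claims.

We give a construction whose cost is governed by the quotient it returns. If rules have at most $k$ premises and the quotient has at most $c$ classes, with $c\ge2$ fixed, it takes time $O(N^p\log^3N)$ on inputs of size $N$, where $p=c-\lceil(c-2)/k\rceil$. For deterministic algorithms, this exponent is optimal for all $k,c\ge2$ if and only if satisfiability of general Boolean circuits has no exponential speed-up over exhaustive search. With no bound on $c$, time $(2-1/k)^nN^{O(1)}$ suffices. For acyclic rules of bounded arity, the construction is subexponential in $n$, provided the model-counting algorithms reported in late 2026 are correct. The existence theorem extends to infinite scopes when each rule has finitely many premises.

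## 1 Introduction

A clerk issues parking permits with the help of an assistant. The regulations list hundreds of documents, but the decision depends only on whether the file proves the applicant's identity and address. The assistant could therefore work with a handful of merged claims. It should be able to discover this without trying every possible file.

Alglave and Cousot [1] identify the best such representation: the coarsest permitted quotient $E^*$ whose rules preserve the status of each designated query (their Theorem 4.10). They construct it in time $2^nN^{O(1)}$, and in polynomial time for unary rules. They also show that deciding a single merge is coNP-complete for acyclic binary rules (their Theorem 4.11).

We show that a small quotient can be found quickly, whatever the rules, and we determine how the cost grows with the size of the quotient.

### 1.1 The results in brief

A quotient that gives a wrong answer already does so on a small set of facts. That set extends to a closed set which splits a class of the quotient and no class of $E^*$. Repeated splitting reaches $E^*$ without ever considering a finer partition.

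**Contributions.**

- *Paying for the result.* For fixed $c\ge2$, a quotient $E^*$ with at most $c$ classes is constructible in polynomial time. For rules with at most $k$ premises the exponent is
$$p_k(c)=c-\left\lceil\frac{c-2}{k}\right\rceil,$$
up to logarithmic factors. When $c$ grows, the factor $2^n$ of [1] falls to at most $(1+n/c)^c$ (Theorem 4.1).
- *Matching the exponent.* Let $\sigma\le1$ be the exponent of circuit satisfiability. For $k,c\ge2$, the best deterministic exponent lies between $\sigma p_k(c)$ and $p_k(c)$, and its ratio to $c$ tends to $(1-1/k)\sigma$ (Theorem 5.1).
- *Beating exhaustive search when little merges.* Time $(2-1/k)^nN^{O(1)}$ always suffices, so binary rules need only $1.5^nN^{O(1)}$. For acyclic rules, the construction reduces to counting models of $(k+1)$-CNF formulas on $4n$ variables (Theorem 4.2). Given the algorithms reported in [2, 3, 4], it is then subexponential for fixed $k$.

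Two supporting results complete the picture. Theorem 3.1 removes finiteness of the scope from the existence theorem, for rules with finite premise sets. Proposition 5.3 gives the complexity class of the whole synthesis task, which [1] leaves unassigned. Proofs are in Appendix A.

## 2 Rules and Quotients

We use the setting of [1]. A *scope* $S$ is a set of claims with an involution $\neg$. A rule $P\to z$ has premises $P\subseteq S$ and a conclusion $z\in S$. A rule system $R$ has *arity at most $k$* if every rule has at most $k$ premises. It is *acyclic* if the graph of edges from premises to conclusions is acyclic. A set is *closed* if it contains the conclusion of every rule whose premises it contains, and $C(H)$ is the least closed superset of $H$. We write $H+x$ for $H\cup\{x\}$.

A *congruence* is an equivalence $E$ such that $xEy$ implies $\neg x\,E\,\neg y$. An *instance* consists of $S$, $R$, a set of queries $Q=\neg Q\subseteq S$, and a congruence $E_0$ of permitted merges.

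For an equivalence $E$, let $\alpha_E(H)$ be the set of classes that meet $H$. The quotient rules are $\alpha_E(P)\to[z]$ for $P\to z$ in $R$, and $C_E^\sharp$ is their closure operator. The concrete and quotient answers are
$$o(H)=Q\cap C(H),\qquad o_E(H)=\{q\in Q\mid[q]\in C_E^\sharp(\alpha_E(H))\}.$$
We call $E$ *exact* if $o(H)=o_E(H)$ for all $H\subseteq S$. Put
$$x\sim_Qy\iff\forall H\subseteq S.\ o(H+x)=o(H+y),$$
$$xE^*y\iff xE_0y\ \wedge\ x\sim_Qy\ \wedge\ \neg x\sim_Q\neg y.$$
Thus $E^*$ is the largest congruence contained in $E_0\cap{\sim_Q}$.

As observed in [1], for any set $Y$ of classes,
$$Y\text{ is closed under the quotient rules}\iff\textstyle\bigcup Y\text{ is closed under }R.\tag{1}$$
This holds because $P\subseteq\bigcup Y$ iff $\alpha_E(P)\subseteq Y$, and $z\in\bigcup Y$ iff $[z]\in Y$. It follows that $o(H)\subseteq o_E(H)$. If $q\in o_E(H)\setminus o(H)$, we call $H$ a *counterexample* to $E$ for $q$.

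For a finite instance, let $n=|S|\ge2$ and $N=n+\sum_{P\to z}(|P|+1)$. All algorithms are deterministic and run on a random-access machine. Forward chaining computes a closure in time $O(N)$ [5].

> *For the clerk:* Each of $d$ identity documents implies a claim $I$, each of $d$ address documents implies $A$, and $\{I,A\}\to q$ grants the permit. Negated claims occur in no rule, and $Q=\{q,\neg q\}$. Let $E_0$ permit any merge between claims of the same sign. The classes of $E^*$ are the identity group (with $I$), the address group (with $A$), $\{q\}$, and their three negations. So $4d+6$ claims become six classes.

## 3 Counterexamples

### 3.1 Separating sets

For $q\in Q$, a set $M$ is *$q$-maximal* if it is maximal subject to $q\notin C(M)$. Such a set is closed.

**Theorem 3.1 (Separation).** *Let $S$ be any scope, and let every rule have finitely many premises. For an equivalence $E$, the following are equivalent:*

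(a) *$E$ is exact;*

(b) *$E\subseteq{\sim_Q}$;*

(c) *for every $q\in Q$, every $q$-maximal set is a union of $E$-classes.*

*A counterexample for $q$ lies in some $q$-maximal set, and no $q$-maximal set containing it is a union of $E$-classes. The relation $E^*$ is the coarsest exact congruence contained in $E_0$. If infinite premise sets are allowed, a coarsest one need not exist.*

*Informally.* A wrong answer leads to a set that cuts through a faulty class and through no class of $E^*$. For finite $S$, the equivalence of (a) and (b) is due to [1].

### 3.2 Small counterexamples

An *$E$-sample* is a set with at most one claim in each class of $E$. For $k\ge1$ and $c\ge2$, the number $p_k(c)$ is at least $2$ and is nondecreasing in $c$.

**Theorem 3.2 (Small counterexamples).** *Let $R$ have arity at most $k$, where $k\ge1$. Let $E$ have at most $c$ classes, where $c\ge2$, and put $p=p_k(c)$.*

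(a) *If no $E$-sample with fewer than $p$ claims is a counterexample, then every counterexample $H$ satisfies $|\alpha_E(H)|=|\alpha_E(C(H))|=p$.*

(b) *$E$ is exact iff no $E$-sample with at most $p$ claims is a counterexample.*

*Informally.* Combining many facts takes many intermediate conclusions, and a small quotient has room for few. By (a), once the smaller samples pass, a counterexample derives nothing outside its own classes. This will save a factor of nearly $N$.

## 4 Construction

### 4.1 Refinement

To *split* a congruence $E$ by a set $M$, keep a pair $xEy$ only if
$$(x\in M\iff y\in M)\quad\text{and}\quad(\neg x\in M\iff\neg y\in M).$$
The construction starts with $E=E_0$ and repeats three steps.

1. Search for a counterexample $T$ to $E$, for some query $q$. If there is none, return $E$.
2. Extend $T$ to a $q$-maximal set $M$: consider each claim in turn, and add it unless $q$ becomes derivable.
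3. Split $E$ by $M$.

**Theorem 4.1 (Output-sensitive construction).** *Consider finite instances of arity at most $k$, where $k\ge1$.*

(a) *Let $c=\max(2,|S/E^*|)$ and $p=p_k(c)$. Without knowing $c$, one can construct $E^*$ in polynomial space and time*
$$O\bigl(cN\cdot\min\{(1+n/c)^c,\ (n+1)^p\}\bigr).$$

(b) *For each fixed $c\ge2$, there is an algorithm that constructs $E^*$ and takes time $O(N^{p_k(c)}\log^3N)$ whenever $E^*$ has at most $c$ classes.*

*Informally.* The more the rules can be compressed, the sooner the compression is found. The factor $(1+n/c)^c$ reaches $2^n$ only at $c=n$, and it is $2^{o(n)}$ when $c=o(n)$, for any arity. Since $p_1(c)=2$, part (a) includes polynomial time for unary rules. For binary rules the exponent in (b) is $\lfloor c/2\rfloor+1$.

> *For the clerk:* One identity document is a counterexample to $E_0$. Its $q$-maximal extension omits only $q$ and the address group, so the first split isolates the identity group. One address document then separates the address group from $q$. Samples of at most $p_2(6)=4$ claims confirm the result, however large $d$ is.

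### 4.2 When few claims merge

**Theorem 4.2 (Bounded arity).** *Consider finite instances of arity at most $k$, where $k\ge2$.*

(a) *$E^*$ can be constructed in time $(2-1/k)^nN^{O(1)}$.*

(b) *If $R$ is acyclic, $E^*$ can be constructed in polynomial time from the model counts of $O(n^3)$ formulas in $(k+1)$-CNF, each on $4n$ variables and computable in polynomial time.*

*Informally.* Part (a) lists every $q$-maximal set. Part (b) counts the contexts that separate two claims without listing them. Its number of variables is independent of the number of rules, which may be of order $n^{k+1}$.

Recent preprints report the following result ([2, 3]; see also [4, Corollary 2]).

> **(#)** For every $w\ge2$ and $\delta>0$, the models of a $w$-CNF formula on $v$ variables can be counted in deterministic time $O_{w,\delta}(2^{\delta v})$.

We have not verified (#). It is used only in the next statement, which follows by applying it to Theorem 4.2(b) with $\delta/4$ in place of $\delta$.

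**Corollary 4.3 (Subexponential construction).** *Assume (#). For every fixed $k$ and $\delta>0$, the quotient $E^*$ of a finite acyclic instance of arity at most $k$ can be constructed in time $2^{\delta n}N^{O(1)}$.*

## 5 Optimality

Let $\sigma\in[0,1]$ be the infimum of the $s\ge0$ such that satisfiability of Boolean circuits with $v$ inputs and size $m$ is decidable in time $2^{sv}m^{O(1)}$. Gates have fan-in at most two, and the size includes the inputs. The assertion $\sigma=1$ is the circuit form of the strong exponential time hypothesis [6]. It concerns circuits of any size and depth. We know of no consequence of (#) for $\sigma$, and the next theorem holds whatever its value.

Let $\omega(k,c)$ be the infimum of the $a\ge1$ for which some algorithm constructs $E^*$ on all finite instances of arity at most $k$, and takes time $O(N^a)$ on those where $E^*$ has at most $c$ classes.

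**Theorem 5.1 (Optimal exponent).** *For all $k,c\ge2$,*
$$\sigma\,p_k(c)\le\omega(k,c)\le p_k(c).$$
*For every $k\ge2$,*
$$\lim_{c\to\infty}\frac{\omega(k,c)}{c}=\Bigl(1-\frac1k\Bigr)\sigma.$$
*Consequently, $\omega(k,c)=p_k(c)$ for all $k,c\ge2$ if and only if $\sigma=1$.*

*Informally.* Lowering the exponent of Theorem 4.1(b) for a single pair $k,c\ge2$ would give an exponential speed-up for circuit satisfiability. Conversely, any such speed-up lowers the exponent for all large $c$.

The lower bound rests on the following reduction.

**Lemma 5.2 (Guarded chain).** *Fix $k,c\ge2$ and put $p=p_k(c)$. From a circuit $\Gamma$ with $p\ell$ inputs and size $m$, one can build in time $2^\ell m^{O(1)}$ an instance of arity at most $k$ and size $O(2^\ell m)$ such that $Q=\{q,\neg q\}$, $E_0$ has $c$ classes, and*
$$E^*=E_0\iff\Gamma\text{ is unsatisfiable}.$$

*Informally.* The circuit guards the entrance to a chain of rules. If the guard always opens, its gates never affect the query, so they all fit in one class.

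To reach exactly $c$ classes, the reduction uses cycles and merges claims with their negations. For binary rules, avoiding both lowers the bound by at most two.

**Proposition 5.3 (Acyclic binary rules).** *Restrict to finite acyclic instances of arity at most two, with $Q=\{q,\neg q\}$, in which $E_0$ relates no claim to its negation.*

(a) *For $c\ge8$, the best exponent for at most $c$ classes lies between $\sigma(\lfloor c/2\rfloor-1)$ and $\lfloor c/2\rfloor+1$.*

(b) *With no bound on $c$, computing $E^*$ is complete for $\mathrm{FP}^{\mathrm{NP}}_{\parallel}$ under metric reductions. Membership holds for all finite instances.*

Here $\mathrm{FP}^{\mathrm{NP}}_{\parallel}$ is the class of functions computable in polynomial time with nonadaptive NP queries. A metric reduction makes one call, with polynomial-time processing before and after.

## 6 Related Work

**Quotients and refinement.** The problem, the relation $E^*$, and its characterisation on finite scopes are due to Alglave and Cousot [1], who build on strong preservation [7]. Our loop follows counterexample-guided refinement [8]. Lee and Yannakakis measure the cost of minimising a transition system by the size of the result [9]. Saribatur et al. characterise the clusterings of atoms that preserve answer sets under added facts [10]. The new ingredients here are Theorem 3.2 and the search based on it. That search shrinks its candidates by greedy hitting sets at growing scales, as Zwick does for shortest paths [11].

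**Keys and explanations.** The $q$-maximal sets are the maximal non-determining sets of database theory. Mannila and Räihä use them to test whether an attribute is prime [12], an NP-complete problem [13]. Babin shows that irreducible closed sets cannot be listed in output-polynomial time unless P = NP [14]. Our output is a partition, and our bounds concern the exponent for each number of classes. Lagerkvist, Maizia and Schmidt beat exhaustive search for abduction over particular constraint languages and under degree bounds [15, 16]. Theorem 4.2 needs no degree bound, but it concerns a different problem, in which every claim may be supplied as a fact.

**Exponential algorithms.** Theorem 4.2(a) applies the monotone local search of Fomin et al. [17], from which the constant $2-1/k$ comes. We derandomise it with a product of covers, following Dantsin et al. [18]. Part (b) combines inclusion–exclusion with the familiar fact that, for acyclic rules, supported claims are derivable [19].

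**Lower bounds.** Listing the assignments of each block of variables is a standard device [20]. Järvisalo and Korhonen use it for a quadratic bound on failed literals in Horn formulas [21], which resembles our case $c=2$. Lampis relates circuit satisfiability to Horn backdoors [6]. A chain that reads one choice at a time appears in the hardness proof of [1]. We place the test at the entrance of the chain, which keeps the number of classes independent of the circuit.

## 7 Conclusion

The coarsest query-preserving quotient can be built in polynomial time whenever it has boundedly many classes. For arity $k\ge2$ and $c\ge2$ classes, the exponent $c-\lceil(c-2)/k\rceil$ cannot be lowered without an exponential speed-up for circuit satisfiability. Bounded arity also beats $2^n$ when little can be merged. We leave open whether (#) gives a subexponential construction for cyclic rules of bounded arity.

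## A Proofs

### Proof of Theorem 3.1 on separation

(a)⇒(b). If $xEy$, then $\alpha_E(H+x)=\alpha_E(H+y)$. Exactness gives $o(H+x)=o(H+y)$.

(b)⇒(c). Let $M$ be $q$-maximal, $x\in M$ and $xEy$. Since $q\notin C(M+x)$ and $x\sim_Qy$, we have $q\notin C(M+y)$. Maximality gives $y\in M$.

(c)⇒(a). Let $H$ be a counterexample for $q$. Premise sets are finite, so any derivation of $q$ uses finitely many facts. The union of a chain of sets that do not derive $q$ therefore does not derive $q$. By Zorn's lemma, $H$ lies in a $q$-maximal set.

Suppose such a set $M$ were a union of classes. By (1), $\alpha_E(M)$ would be closed under the quotient rules. It would contain $\alpha_E(H)$ and omit $[q]$, contradicting $q\in o_E(H)$. This proves the implication and the statement about counterexamples.

The statement about $E^*$ follows from (a)⇔(b).

For the last statement, take claims $q,a_0,a_1,\dots$ with fresh negations, and $Q=\{q,\neg q\}$. Include $P\to q$ for every infinite set $P$ of the $a_i$. Let $E_0$ merge all the $a_i$, merge all the $\neg a_i$, and merge nothing else.

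If a congruence $E\subseteq E_0$ has an infinite class of $a_i$, any single member of that class is a counterexample. If all classes are finite, a quotient rule fires only when the facts include infinitely many $a_i$, so $E$ is exact. Merging two finite classes of $a_i$, and their negations, then gives a strictly coarser exact congruence. ∎

### Proof of Theorem 3.2 on small counterexamples

Since $T\subseteq C(H)$ implies $C(T)\subseteq C(H)$, we have:

> (†) If $H$ is a counterexample for $q$, $T\subseteq C(H)$, and $[q]\in C_E^\sharp(\alpha_E(T))$, then $T$ is a counterexample for $q$.

(a) By (†), the closure of a counterexample is a counterexample. It therefore suffices to show that $Y=\alpha_E(H)$ has $p$ members whenever $H$ is a counterexample, say for $q$.

If $|Y|<p$, choose one claim of $H$ in each class of $Y$. By (†) this sample is a counterexample, contrary to the hypothesis.

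Suppose $|Y|>p$, and put $r=\lceil(c-2)/k\rceil=c-p$. Run the quotient rules from $Y$, and let $d_1,\dots,d_u$ be the new classes in order of derivation. Then $u\le c-|Y|\le r-1$. Each $d_i$ is derived from a set $P_i\subseteq Y\cup\{d_1,\dots,d_{i-1}\}$ with $|P_i|\le k$.

Start with $K=\{[q]\}$. For $i=u,\dots,1$, replace $d_i$ by $P_i$ if $d_i\in K$. Each replacement preserves $[q]\in C^\sharp_E(K)$ and increases $|K|$ by at most $k-1$. At the end $K\subseteq Y$. Since $k(r-1)\le c-3$,
$$|K|\le1+(k-1)(r-1)\le c-r-1=p-1.$$
Choosing one claim of $H$ in each class of $K$ again contradicts the hypothesis.

(b) An exact $E$ has no counterexample. Conversely, let $H$ be a counterexample, and suppose no sample with fewer than $p$ claims is one. By (a), $H$ meets exactly $p$ classes. One claim of $H$ from each of them gives a counterexample by (†). ∎

### Proof of Theorem 4.1 on output-sensitive construction

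*The loop.* We show that $E$ remains a congruence with $E^*\subseteq E\subseteq E_0$. Splitting preserves congruences. By Theorem 3.1, $M$ is a union of $E^*$-classes. Since $E^*$ is a congruence, splitting by $M$ removes no pair of $E^*$.

By the same theorem, $M$ is not a union of $E$-classes, so each split increases the number of classes. There are thus at most $c$ rounds. The returned $E$ is exact, so $E\subseteq E^*$ and hence $E=E^*$. Steps 2 and 3 take time $O(nN)$ per round.

*(a)* In step 1, test every $E$-sample with at most $p_k(\max(2,|S/E|))\le p$ claims. This suffices by Theorem 3.2(b). Each test takes two closures, and the samples can be generated one at a time.

Every $E$-sample is an $E^*$-sample. The number $\tau$ of $E^*$-samples with at most $p$ claims satisfies $n\le\tau\le(n+1)^p$. The inequality of arithmetic and geometric means also gives
$$\tau\le\prod_{B\in S/E^*}(1+|B|)\le(1+n/c)^c.$$
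The total time is $O(c\tau N)$.

*(b)* Put $p=p_k(c)\ge2$. If $E$ ever has more than $c$ classes, then so does $E^*$, and we continue as in (a). It remains to perform step 1 in time $O(N^p\log^3N)$ when $E$ has at most $c$ classes.

First test all samples with fewer than $p$ claims, in time $O(N^p)$. Assume that none is a counterexample, so that Theorem 3.2(a) applies. The number $|o_E(T)|$ depends only on $\alpha_E(T)$. Tabulate it for the at most $2^c$ sets of classes.

*Truncated closures.* A *token* is a claim, or an occurrence of a claim as a premise. Write $z(t)$ for the claim of token $t$. There are at most $N$ tokens.

Forward chaining keeps, for each rule, a counter of missing premises. It *visits* a claim when it first marks that claim as known. It visits an occurrence when it decrements the corresponding counter. A run from $T$ visits each token at most once, and visits only tokens with $z(t)\in C(T)$.

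Initialise the counters once, and restore them from a log after each run. Read the distinct conclusions of premise-free rules one at a time from a list, charging each entry to its claim. A run stopped after $W$ visits then takes time $O(W)$.

*Probes.* A *probe* is a pair $(U,t)$ such that $|U|=p-1$ and $U+z(t)$ is a sample with $p$ claims. It is *bad* if this sample is a counterexample. There are at most $N^p$ probes.

For $W=1,2,4,\dots$ we compute a set $\mathcal A_W$ of $O(N^p\log N/W)$ probes that contains a bad probe unless $E$ is exact. By Theorem 3.2(b), we may take all probes for $\mathcal A_1$.

For each probe in $\mathcal A_W$, with sample $T$, run forward chaining from $T$ for at most $W$ visits. Apply the first case that holds.

1. The run ends with fewer than $W$ visits. Then $|o(T)|$ is known. Return $T$ if $|o(T)|<|o_E(T)|$. Otherwise the probe is not bad, and we discard it.
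2. Some visited token has $[z(t)]\notin\alpha_E(T)$. By Theorem 3.2(a) the probe is not bad, and we discard it.
3. Otherwise form the *bundle* of the $W$ distinct probes $(T\setminus[z(t)],\,t)$, where $t$ ranges over the visited tokens.

In case 3, the sample of each probe in the bundle lies in $C(T)$ and meets the same classes as $T$. By (†), if $T$ is a counterexample, every probe in its bundle is bad. Hence any set that meets all bundles retains a bad probe.

*Shrinking the set.* Choose $\mathcal A_{2W}$ greedily, each time taking a probe that lies in the most bundles not yet met. By averaging, that probe lies in at least a fraction $W/N^p$ of them. There are at most $N^p$ bundles, so at most $1+(N^p/W)\ln N^p$ probes are chosen.

The runs and bundles have total size $O(W|\mathcal A_W|)=O(N^p\log N)$. With a priority queue for the greedy choice, the phase takes time $O(N^p\log^2N)$.

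Once $W>N$, only case 1 occurs. If that phase returns nothing, $E$ is exact. There are $O(\log N)$ phases. ∎

### Proof of Theorem 4.2 on bounded arity

*(a)* It suffices to list the $q$-maximal sets for all $q\in Q$ and split $E_0$ by each. As in the preceding proof, the result is a congruence between $E^*$ and $E_0$. It is exact by Theorem 3.1(c), so it equals $E^*$.

*Local search.* Call a set *open* if its complement is closed. The complement $F$ of a $q$-maximal set is a minimal open set containing $q$.

Given $X\subseteq S$ and $t\le n$, search from $X+q$ as follows. If the current set is open, report it. Otherwise choose a rule whose conclusion is inside the set and whose premises are all outside. If fewer than $t$ claims have been added, branch on which premise to add. The search has at most $(t+1)k^t$ nodes.

Suppose $X\subseteq F$ and $|F\setminus X|=t$. While the current set lies in $F$, the chosen rule has a premise in $F$, because $F$ is open. Some branch therefore stays inside $F$ and ends at an open set containing $q$. By minimality, that set is $F$. We keep a reported set only if its complement is $q$-maximal, which takes at most $n$ closures to check.

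*Starting points.* Let $B$ be a block of $h$ claims. For $X\subseteq B$ and $0\le t\le h$, give the pair $(X,t)$ cost $k^t$. Say that it *covers* $F\subseteq B$ if $X\subseteq F$ and $|F\setminus X|=t$.

Assign the pair the weight $(1-1/k)^{|X|}k^{-t}$. The pairs covering a given $F$ have total weight
$$\sum_{X\subseteq F}(1-1/k)^{|X|}(1/k)^{|F\setminus X|}=1.$$
The weights thus form a fractional cover of the subsets of $B$, of cost $(h+1)(2-1/k)^h$.

On a universe of size $u$, the greedy algorithm for weighted set cover costs at most $1+\ln u$ times any fractional cover [22]. It therefore finds a cover of cost at most $(h+1)^2(2-1/k)^h$. It makes at most $2^h$ choices, each in time $4^hN^{O(1)}$.

Divide $S$ into six blocks of size at most $\lceil n/6\rceil$. Their covers are found in time $2^{n/2}N^{O(1)}$, and $\sqrt2<2-1/k$. Combine one pair from each cover in all possible ways, uniting the sets and adding the numbers. The resulting pairs cover every subset of $S$. Costs multiply, so their total cost is at most $(n+1)^{12}(2-1/k)^n$. Searching from each pair, for each $q$, gives the stated bound.

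*(b)* It suffices to decide, for all $x,y\in S$ and $q\in Q$, whether some $H$ has $q\in C(H+x)\setminus C(H+y)$.

Call a pair $(M,A)$ of subsets of $S$ *admissible* if $M$ is closed, $y\in M$, $q\notin M$ and $q\in A$. Call $z$ *unsupported* if $z\in A\setminus(M+x)$ and every rule concluding $z$ has a premise outside $A$.

Such an $H$ exists iff some admissible pair has no unsupported claim. Given $H$, take $M=C(H+y)$ and $A=C(M+x)$. Given the pair, induction along a topological order shows $A\subseteq C(M+x)$, so $H=M$ works.

By inclusion–exclusion, the number of these pairs is
$$\sum_{(M,A,U)}(-1)^{|U|},$$
where $(M,A)$ is admissible and $U$ is any set of its unsupported claims. Use variables $M_z,A_z,U_z$ for membership. The triples are the models of the unit clauses $M_y$, $\overline{M_q}$, $A_q$, $\overline{U_x}$ together with
$$\overline{U_z}\vee A_z,\qquad\overline{U_z}\vee\overline{M_z}\qquad(z\in S),$$
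$$M_z\vee\bigvee_{u\in P}\overline{M_u},\qquad\overline{U_z}\vee\bigvee_{u\in P}\overline{A_u}\qquad(P\to z\text{ in }R).$$

Add $n$ variables for the successive partial parities of $U$. Clauses of width at most three determine them uniquely. Fixing the last parity to $0$ and to $1$ gives two $(k+1)$-CNF formulas on $4n$ variables. The sum is the difference of their model counts. ∎

### Proof of Lemma 5.2 on the guarded chain

We first build a system without negations. Put $L=2^\ell$ and $r=c-p$. Divide the inputs of $\Gamma$ into blocks $0,\dots,p-1$ of $\ell$ bits, and let
$$\Delta(u_0,\dots,u_{p-2})=\bigwedge_{w\in\{0,1\}^\ell}\overline{\Gamma(u_0,\dots,u_{p-2},w)}.$$
Then $\Delta$ is identically true iff $\Gamma$ is unsatisfiable.

*The guard.* By De Morgan's laws, $\Delta$ has a monotone circuit of size $O(Lm)$ over literals and constants. Let $Z$ consist of one claim for each literal, constant and gate, and one further claim $y$ that occurs in no rule. Let $e\in Z$ be the output. Give each AND gate its binary rule, each OR gate its two unary rules, and the constant true a rule without premises.

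For $0\le i\le p-2$, let $V_i=\{x_{i,u}\mid u\in\{0,1\}^\ell\}$. Add a unary rule from $x_{i,u}$ to each literal of block $i$ that $u$ makes true.

*The chain.* Since $c-2\le kr$, we have $p-2\le(k-1)r$. Partition $\{1,\dots,p-2\}$ into sets $I_1,\dots,I_r$ of size at most $k-1$, allowing empty sets. Add claims $g_0,\dots,g_r$ and $a_1,\dots,a_{p-2}$, and put $q=g_r$. Add the rules
$$\{e,x\}\to g_0\qquad(x\in V_0),\tag{2}$$
$$\{g_{j-1},x\}\to a_i,\qquad\{a_i\}\to e\qquad(1\le j\le r,\ i\in I_j,\ x\in V_i),\tag{3}$$
$$\{g_{j-1}\}\cup\{a_i\mid i\in I_j\}\to g_j\qquad(1\le j\le r).\tag{4}$$
The arity is at most $k$, and the size is $O(Lm)$.

The classes of $E_0$ are
$$Z,\qquad G_0=V_0+g_0,\qquad G_j=\{g_j\}\ \ (1\le j\le r),\qquad B_i=V_i+a_i\ \ (1\le i\le p-2).$$
There are $p+r=c$ of them. Call $H$ *ready at $j$* if it meets $G_j$ and every $B_i$ with $i\in I_{j+1}\cup\dots\cup I_r$. Call it *ready* if this holds for some $0\le j\le r$.

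*Claim 1. If $q\in C(H)$, then $H$ is ready.* A set containing $q$ is ready at $r$, so it suffices to show that applying a rule cannot make an unready set ready. Conclusions in $Z$ do not affect readiness. Rule (2) and the first rule of (3) have a premise in the class of their conclusion. If (4) makes a set ready at $j$, its premises show that the set was already ready at $j-1$.

*Claim 2. If $\Gamma$ is unsatisfiable and $H$ is ready, then $q\in C(H)$.* Let $H$ be ready at $j$. Once $g_j$ is derived, (3) and (4) derive $g_{j+1},\dots,g_r$ in turn. We have $g_j\in H$ unless $j=0$ and $H$ meets $V_0$.

In that case $H$ meets every $B_i$. If it contains some $a_i$, it derives $e$ by (3). Otherwise it meets every $V_i$, so it derives the true literals of a full assignment. It then derives $e$, because $\Delta$ is identically true. Either way, (2) gives $g_0$.

*Claim 3. If $\Gamma$ is satisfiable, some $H$ has $q\in C(H+e)\setminus C(H+y)$.* Choose $u_0,\dots,u_{p-2}$ falsifying $\Delta$, and let $H=\{x_{i,u_i}\mid0\le i\le p-2\}$. Rules (2)–(4) derive $q$ from $H+e$. The union of $H+y$ with the true nodes of the guard contains neither $e$ nor any $g_j$ or $a_i$. This union is closed, so $q\notin C(H+y)$.

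*Negation.* For every claim $z$, add a new claim $\neg z$ to the class of $z$, with rules $\{z\}\to\neg z$ and $\{\neg z\}\to z$. Let $Q=\{q,\neg q\}$. Then $o(H)=Q$ if $H$ derives $q$ after its signs are erased, and $o(H)=\emptyset$ otherwise.

If $\Gamma$ is unsatisfiable, Claims 1 and 2 show that $o(H)$ depends only on the classes that $H$ meets. Hence $E_0\subseteq{\sim_Q}$ and $E^*=E_0$. If $\Gamma$ is satisfiable, Claim 3 shows that $E^*$ separates $e$ from $y$, although $eE_0y$. ∎

### Proof of Theorem 5.1 on the optimal exponent

Put $p=p_k(c)$. Theorem 4.1(b) gives $\omega(k,c)\le p$.

*Lower bound.* Suppose an algorithm takes at most $\kappa N^a$ steps whenever $E^*$ has at most $c$ classes, where $a\ge1$. Given a circuit with $v$ inputs and size $m$, pad it to $p\ell$ inputs with $\ell=\lceil v/p\rceil$, and apply Lemma 5.2.

Run the algorithm for $\kappa N^a$ steps. If the circuit is unsatisfiable, $E^*=E_0$ has $c$ classes, so the algorithm returns $E_0$ in time. If the circuit is satisfiable, the algorithm cannot return $E_0$. This decides satisfiability in time $2^{av/p}m^{O(1)}$. Hence $a\ge\sigma p$.

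*The limit.* Fix $\delta>0$ and a satisfiability algorithm with time $2^{(\sigma+\delta)v}m^{O(1)}$. Use it for step 1 of the loop while $E$ has at most $c$ classes.

A set of at most $p$ claims can be encoded in $v=p\lceil\log_2(n+1)\rceil$ bits, and $2^v=O(N^p)$ for fixed $c$. A circuit can decode the set, compute both closures by $n$ rounds of rule application, and compare the answers. Its size is polynomial in $N$, with a degree independent of $k$ and $c$.

By Theorem 3.2(b), this circuit is satisfiable iff $E$ is not exact. Fixing its inputs one at a time finds a counterexample with $v+1$ calls. Therefore
$$\omega(k,c)\le(\sigma+\delta)\,p_k(c)+d_\delta,$$
where $d_\delta$ depends only on $\delta$. Since $p_k(c)/c\to1-1/k$ and $\delta$ is arbitrary, this and the lower bound give the limit.

If $\sigma=1$, the two bounds on $\omega(k,c)$ coincide. If $\sigma<1$, the limit gives $\omega(k,c)<p_k(c)$ for all large $c$. ∎

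### Proof of Proposition 5.3 on acyclic binary rules

For $r\ge1$, take the unsigned system from the proof of Lemma 5.2 with $k=2$, $p=r+2$ and $I_j=\{j\}$. Delete the claims $a_j$, so that $B_j=V_j$. Replace (3) and (4) by
$$\{g_{j-1},x\}\to g_j\qquad(1\le j\le r,\ x\in V_j).$$
This system is acyclic and binary, and has $2r+2$ classes. Claims 1–3 still hold: the new rule takes the place of (4), and the case $a_i\in H$ disappears.

Define negation as follows. Pair off $V_1,\dots,V_r$ by bijections, and pair off $g_1,\dots,g_{r-1}$. Exactly one of these classes is left over. Give that class, and the classes $Z$, $G_0$ and $\{q\}$, fresh negated copies that occur in no rule. Each copy forms a new class.

The resulting $E_0$ is a congruence with $2r+6$ classes, and it relates no claim to its negation. The class of $\neg q$ is a singleton, and $\neg q\in C(H)$ iff $\neg q\in H$. As before, $E^*=E_0$ iff $\Gamma$ is unsatisfiable.

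*(a)* Take $r=\lfloor c/2\rfloor-3$. The lower-bound argument for Theorem 5.1 gives the exponent $\sigma(r+2)=\sigma(\lfloor c/2\rfloor-1)$. The upper bound is Theorem 4.1(b).

*(b)* Each statement $x\not\sim_Qy$ is in NP, with a separating context as witness. The $n^2$ answers determine $E^*$, which proves membership.

For hardness, it suffices to recover the satisfiability of circuits $\Gamma_1,\dots,\Gamma_t$ from one quotient. Pad each circuit to $v\ge3$ inputs, and build the system above with $\ell=1$ and $r=v-2$. This takes polynomial time.

Form the disjoint union of these systems, with distinguished claims $e_i,y_i,q_i$. Add new singleton classes $\{q\}$ and $\{\neg q\}$, add the rules $\{q_i\}\to q$, and let $Q=\{q,\neg q\}$. A set derives $q$ iff it contains $q$ or, for some $i$, its part in the $i$th system derives $q_i$.

By Claims 1–3, $e_i\sim_Qy_i$ iff $\Gamma_i$ is unsatisfiable. The claims $\neg e_i$ and $\neg y_i$ occur in no rule and are not queries, so $\neg e_i\sim_Q\neg y_i$. Hence $e_iE^*y_i$ iff $\Gamma_i$ is unsatisfiable. ∎
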